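# A Threshold for Exponential Packet Splitting in Random Data Exchange with a Constant Fraction of Unreliable Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ clients share a broadcast channel and that each holds each of $K$ packets with a fixed probability $\alpha$. An unknown set of $M$ clients is unreliable, and the others must learn one another's packets with as few transmissions as possible. For $M=1$ and $K\to\infty$, Heidarzadeh and Sprintson gave an exactly optimal schedule that splits each packet into $P=N-M-1$ chunks. They left the case $M>1$ open.

We determine how far such a result extends when $N\to\infty$ and $M/N$ is bounded away from $0$ and $1$. Let $K_0=(1-\alpha)^{-P}$ and fix $\varepsilon>0$. If $N^4\le K\le K_0^{1-\varepsilon}$, then with high probability a closed-form schedule with $P$ chunks is exactly optimal. If $K\ge K_0^{1+\varepsilon}$, then with high probability every exactly optimal schedule needs $e^{\Omega(N)}$ chunks per packet. This lower bound is uniform in $K$, so it persists as $K\to\infty$.

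## I. Introduction

In cooperative data exchange [1], each of $N$ clients knows some of $K$ packets, and the clients broadcast coded packets until everyone knows them all. Heidarzadeh and Sprintson [2] introduced a version in which the transmissions of $M$ unidentified clients may be erased. The goal, called *robust recovery*, is that every reliable client learns everything known to the reliable clients.

The minimum number of transmissions is the value of a linear program (LP), and it is usually a fraction. To attain it, the clients split each packet into equal chunks. The exact solutions for $M=0$ and $M=1$ need fewer than $N$ chunks, and the model of [2] allows $N-M-1$ chunks for every $M$. We ask whether any comparable number is enough when many clients are unreliable.

### A. Related Work

For $M=0$, Courtade and Wesel [3] showed that $N-1$ chunks suffice, with probability tending to $1$, for randomly distributed packets. The same number suffices for every instance [4].

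The closest work is [2]. For random packets and $K\to\infty$, it gives an exact closed-form solution when $M=1$ and an approximate one for every $M$. Its authors later considered clients that can also inject errors [5]. We know of no published superpolynomial lower bound on the number of chunks for robust recovery.

Specially constructed $0/1$ linear systems can force enormous denominators, as Alon and Vũ [6] showed. Such examples say nothing about typical instances. Standard results on random matrices do not apply directly either, because the optimization selects its basis from exponentially many columns.

We handle this selection with tools from Littlewood–Offord theory. We use the level-set method of Halász [7] and count structured vectors over $\mathbb F_p$, following Ferber, Jain, Luh and Samotij [8]. We expose coordinates one at a time, as in Tikhomirov's inversion of randomness [9]. The capped weights in our count come from smooth boosting [10].

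### B. Our Contributions

Let $\alpha$ be fixed, let $M/N$ be bounded away from $0$ and $1$, and let $N$ be large. Our main result is that, for $K\ge K_0^{1+\varepsilon}$, the optimal value of almost every instance has a denominator exponential in $N$. The exact solution of [2] therefore has no extension to general $M$, even if polynomially many chunks are allowed and their number may depend on the instance.

We also show that the exponent in this condition on $K$ is sharp. For $N^4\le K\le K_0^{1-\varepsilon}$, a schedule of the form proposed as an approximation in [2] is exact with high probability.

The lower bound concerns exact optimality only. Rounding an optimal schedule up to multiples of $1/L$ costs fewer than $N/L$ packets. We make no claim about typical instances with $M=o(N)$.

## II. Problem Setup and Definitions

Write $[N]=\{1,\dots,N\}$. Fix $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$, and assume throughout that
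$$\delta N\le M\le(1-\delta)N.$$
Put
$$P=N-M-1,\qquad Q=\left\lceil \frac{N}{M+1}\right\rceil-1,\qquad K_0=(1-\alpha)^{-P}.$$
Then $1\le Q\le1/\delta$ for large $N$.

The *holder set* of a packet is the set of clients that know it. The $K$ holder sets are independent. Each contains each client independently with probability $\alpha$, conditioned on being nonempty, as in [2], [3]. (The proofs also work without this conditioning.) A holder set $A$ thus satisfies
$$\Pr(A\subseteq Y)=\frac{(1-\alpha)^{N-|Y|}-(1-\alpha)^N}{1-(1-\alpha)^N}.$$
In particular,
$$\Pr(A\subseteq Y)\le(1-\alpha)^{N-|Y|},\qquad \Pr(A\subseteq J\mid A\subseteq I)\le(1-\alpha)^{|I\setminus J|}.\tag{1}$$

Let $U(Y)$ be the number of packets whose holder set lies in $Y$. Client $i$ misses $a_i=U([N]\setminus\{i\})$ packets. For $|I|=M$, the variable $U(I)$ is binomial with mean
$$\lambda=(1+o(1))(1-\alpha)K/K_0.\tag{2}$$

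A *schedule* is a vector $r$ in which $r_i$ is the number of packets sent by client $i$. Let $r^*$ be the least total that permits robust recovery when packets can be split arbitrarily finely.

**Definition 1.** A schedule is *$L$-divisible* if $Lr$ is integral. It is an *exact solution* if it permits robust recovery and $\sum_i r_i=r^*$. The *chunk number* $L^*$ of an instance is the least $L$ for which it has an $L$-divisible exact solution.

**Definition 2.** A quantity is *negligible* if it is $O(N^{-B})$ for every constant $B$, uniformly over the stated ranges of $M$ and $K$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability.

We write $\operatorname{den}(y)$ for the denominator of a rational $y$ in lowest terms. Clearly $L^*\ge\operatorname{den}(r^*)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\delta$ and may change between occurrences. We always take $N$ sufficiently large in terms of $\alpha,\delta,\varepsilon$.

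## III. Main Results

By [2, Theorem 1], $r^*$ is the value of the following LP, whose constraints describe the schedules that permit robust recovery:
$$\begin{aligned}\text{minimize}\quad&\sum_{i=1}^N r_i\\ \text{s.t.}\quad&\sum_{j\in S}r_j\ge U(S\cup I)-U(I).\end{aligned}\tag{3}$$
Here $S$ and $I$ range over disjoint subsets of $[N]$ with $1\le|S|\le P$ and $|I|=M$.

The term $U(I)$ counts the packets that need not be recovered when $I$ is the unreliable set. By (2), it is usually zero below $K_0$ and large above $K_0$. The two theorems below show that this change separates a closed form from exponential packet splitting.

**Theorem 1 (Exact Solution).** *Let $N^4\le K\le K_0^{1-\varepsilon}$, and label the clients so that $a_1\ge\dots\ge a_N$. Then w.h.p. the $P$-divisible schedule*
$$\tilde r_i=\frac1P\Big(\sum_{j=1}^Q a_j+(P-Q+1)a_{Q+1}\Big)-\max(a_i,a_{Q+1})\tag{4}$$
*is an exact solution.*

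*Proof.* See Section IV-A. ∎

Formula (4) is the approximate solution of [2, Theorem 3], with $a_j$ in place of the quantity called $k_j$ there.

**Theorem 2 (Lower Bound).** *There is $c_0=c_0(\alpha,\delta,\varepsilon)>0$ such that, if $K\ge K_0^{1+\varepsilon}$, then w.h.p.*
$$e^{c_0N}\le\operatorname{den}(r^*)\le L^*\le N^{N/2}.$$

*Proof.* See Section IV-B. ∎

The failure probability is uniform in $K$. Theorem 2 therefore covers the regime of [2], in which $N$ and $M$ are fixed and $K\to\infty$, provided that $N$ is large and $\delta N\le M\le(1-\delta)N$. It determines $\ln L^*$ up to a factor $O(\ln N)$, and we do not close that gap.

## IV. Proofs

As in [2], we first keep only the constraints with $|S|=P$. The resulting *reduced LP* minimizes $\sum_i r_i$ over $r\in\mathbb R^N$ subject to
$$\sum_{j\notin I\cup\{i\}}r_j\ge a_i-U(I)\qquad(|I|=M,\ i\notin I).\tag{5}$$

**Lemma 1.** *If $K\ge N^4$, then w.h.p. every optimal solution of the reduced LP is feasible for (3). In that case the reduced LP has value $r^*$.*

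*Proof.* Put $\Delta=\sqrt{KN}\le KN^{-3/2}$. By Hoeffding's inequality and a union bound, w.h.p. every $U(Y)$ is within $\Delta$ of its mean. All right-hand sides in (5) are then within $2\Delta$ of a common value $b=(1-\alpha-o(1))K$.

Let $r$ be optimal, with average entry $\bar r$. The constant vector $(b+2\Delta)/P$ is feasible, so $P\bar r\le b+2\Delta$. Averaging all the constraints gives $P\bar r\ge b-2\Delta$. Averaging those that contain $r_j$ gives
$$P\bar r+\frac{M+1}{N-1}(r_j-\bar r)\ge b-2\Delta.$$
Hence $r_j\ge\bar r-C\Delta\ge(1-o(1))(1-\alpha)K/P$.

A constraint of (3) with $|S|=P-k$, where $1\le k\le P-1$, has right-hand side at most $(1-\alpha)^{k+1}K+\Delta$. The function
$$k\mapsto(1-o(1))(1-k/P)-(1-\alpha)^k$$
is concave and is at least $1/(2P)$ at both endpoints. So the constraint holds with slack at least $(1-\alpha)K/(2P)-\Delta>0$. ∎

Put $\mu=(M+1)/N$ and $\beta=(Q+1)\mu-1\in[0,\mu)$. Let $\mathcal I$ be the family of $M$-subsets of $\{Q+1,\dots,N\}$. Let $\mathcal P$ be the polytope of probability distributions $x$ on $\mathcal I$ under which client $Q+1$ appears with probability $\beta$ and each later client appears with probability $\mu$.

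These marginals lie in $[0,1]$ and sum to $M$, so $\mathcal P$ is nonempty. Each vertex of $\mathcal P$ has at most $N-Q$ nonzero coordinates. Define
$$\varphi=\min_{x\in\mathcal P}\sum_{I\in\mathcal I}x_IU(I),\qquad \tilde R=\frac{(M+1)\sum_{j\le Q}a_j+(N-Q(M+1))a_{Q+1}}{P}.$$

**Lemma 2.** *Suppose that $a_1\ge\dots\ge a_N$ and that the conclusion of Lemma 1 holds. Then*
$$r^*\ge\tilde R-\frac NP\varphi.\tag{6}$$
*Equality holds if $a_j-a_{j+1}>2D$ for all $j<N$, where $D=\max_{|I|=|J|=M}|U(I)-U(J)|$.*

*Proof.* The dual variables of (5) sum to $N/P$. After normalizing them, we obtain
$$r^*=\frac NP\max\mathbb E[a_i-U(I)].$$
The maximum is over random pairs $(i,I)$, with $|I|=M$ and $i\notin I$, such that each client lies in $I\cup\{i\}$ with probability $\mu$.

Call the law of $i$ *greedy* if it has mass $\mu$ on each of $1,\dots,Q$ and mass $1-Q\mu$ on $Q+1$. In that case $(N/P)\mathbb E a_i=\tilde R$, and the law of $I$ lies in $\mathcal P$.

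Every $x\in\mathcal P$ arises in this way. Indeed, since $\beta+(1-Q\mu)=\mu\le1$, we can take $i=Q+1$ on a part of the event $\{Q+1\notin I\}$ of probability $1-Q\mu$. Otherwise we take $i$ uniform in $[Q]$. This proves (6).

Now assume the gap condition, and suppose that the law of $i$ is not greedy. Let $j$ be the first client at which it differs from the greedy law. Then $\Pr(i=j)<\mu$ and $\Pr(i>j)>0$. So there are outcomes $(i,I)$ with $i>j$ and $(i',I')$ with $j\in I'$, both of positive probability.

If $j\in I$, move a little mass from $(i,I)$ to $(j,(I\cup\{i\})\setminus\{j\})$. Otherwise choose $k\in(I\cup\{i\})\setminus(I'\cup\{i'\})$, and move equal small masses from the two outcomes to
$$(j,(I\cup\{i\})\setminus\{k\})\quad\text{and}\quad(i',(I'\cup\{k\})\setminus\{j\}).$$
Either change preserves the constraints and gains at least $a_j-a_i-2D>0$ per unit of mass. Thus every optimal law is greedy. ∎

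### A. Proof of Theorem 1

There are at most $N^{Q+1}$ possibilities for the clients that receive the labels $1,\dots,Q+1$. For each of them, fix a vertex of the corresponding polytope $\mathcal P$. The probability that $U(I)>0$ for some $I$ in the support of one of these vertices is at most $N^{Q+2}\lambda$. This is negligible by (2). So w.h.p. $\varphi=0$, and (6) gives $r^*\ge\tilde R$.

The entries of (4) sum to $\tilde R$. Put $b_j=\max(a_j,a_{Q+1})$. The expression in parentheses in (4) is the sum of the $P+1$ largest $b_j$. Hence, for $|S|=P$ and $i\notin S$,
$$\sum_{j\in S}\tilde r_j=\sum_{j=1}^{P+1}b_j-\sum_{j\in S}b_j\ge b_i\ge a_i.$$
Thus $\tilde r$ is optimal for the reduced LP. By Lemma 1 it is an exact solution. ∎

### B. Proof of Theorem 2

An optimal vertex of (3) solves a nonsingular $N\times N$ system with $0/1$ coefficients and an integral right-hand side. Cramer's rule and Hadamard's inequality give $L^*\le N^{N/2}$.

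From now on $K\ge K_0^{1+\varepsilon}$, so $\lambda\ge e^{c\varepsilon N}$. The lower bound follows from the next lemma.

**Lemma 3.** *Fix the labeling of the clients in advance. There is $c_3=c_3(\alpha,\delta,\varepsilon)>0$ such that w.h.p. $\operatorname{den}(\varphi)>e^{c_3N}$.*

To deduce the theorem, take a union bound over the at most $N^{Q+1}$ choices of the first $Q+1$ clients. This extends Lemma 3 to the labeling with $a_1\ge\dots\ge a_N$.

Chernoff's bound gives $D\le2N\sqrt\lambda$ w.h.p. For two fixed clients, $a_i-a_j$ is a sum of $K$ independent, identically distributed, bounded variables of variance at least $c$. By the Berry–Esseen theorem,
$$\Pr\big(|a_i-a_j|\le4N\sqrt\lambda\big)\le CN\sqrt{\lambda/K},$$
which is negligible. So w.h.p. equality holds in (6). Since $P\tilde R$ is an integer, $\operatorname{den}(\varphi)\le N\operatorname{den}(r^*)$, and the theorem follows.

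We prove Lemma 3 in four steps.

1. The sets with the smallest values of $U(I)$ behave like independent uniform sets (Lemmas 4 and 5).
2. Independent uniform sets are very unlikely to satisfy a linear relation with small denominators (Lemma 6).
3. The optimization has too few choices to find such a relation, so some optimal coordinate $x_I$ has a large denominator (Lemma 7).
4. Resampling $U(I)$ transfers this denominator to the value $\varphi$.

#### 1) The cheap sets

Put $n=N-Q-1$, $m=|\mathcal I|=e^{\Theta(n)}$ and $\sigma^2=\operatorname{Var}U(I)=(1+o(1))\lambda$. Let $\bar\Phi$ be the upper tail of the standard normal law, and define $\tau$ by $m\bar\Phi(\tau)=n$. Then $\tau^2=(2+o(1))\ln m=\Theta(n)$. The *cost* of $I\in\mathcal I$ is
$$z_I=\tau^2+\frac{\tau}{\sigma}(U(I)-\lambda).$$
The functions $\sum x_Iz_I$ and $\sum x_IU(I)$ have the same minimizers on $\mathcal P$.

By the de Moivre–Laplace theorem [11, Ch. 1], each binomial tail beyond $t$ standard deviations is $(1+o(1))\bar\Phi(t)$ when $\sigma\to\infty$ and $0\le t=o(\sigma^{1/3})$. Hence, uniformly for $|t|\le2n^{2/3}$,
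$$\Pr(z_I\le t)=(1+o(1))\frac nm\exp\Big(t-\frac{t^2}{2\tau^2}\Big).\tag{7}$$
Let $\mathcal R$ be the set of integers $u$ with $|u-\lambda|\le(\tau+n^{1/4})\sigma$. The same theorem gives
$$\Pr(U(I)\notin\mathcal R)\le\frac{e^{-cn^{3/4}}}m,\qquad \Lambda:=m\Pr(z_I\le n^{2/3}+2)\le8ne^{n^{2/3}}.\tag{8}$$

For a fixed $I$, we generate the instance as follows. Take independent holder sets $A_1,A_2,\dots$ conditioned to lie in $I$, and $A'_1,A'_2,\dots$ conditioned not to lie in $I$. Let $\omega_u$ be the instance consisting of $A_1,\dots,A_u$ and $A'_1,\dots,A'_{K-u}$. If $u$ is drawn independently with the law of $U(I)$, then $\omega_u$ is a random instance, up to the order of the packets.

*Step $u$* is the passage from $\omega_u$ to $\omega_{u+1}$. It *disturbs* a set $J\in\mathcal I\setminus\{I\}$ if it changes $U(J)$ and $z_J\le n^{2/3}+1$ holds before or after it.

**Lemma 4.** *There is $c_1=c_1(\alpha,\delta)>0$ such that, for every $u\in\mathcal R$, the expected number of sets disturbed by step $u$ is at most $e^{-c_1n}$.*

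*Proof.* Fix $J\ne I$, and put $d=|I\setminus J|$ and $\varrho=(1-\alpha)^d$. Let $p_1=\Pr(A_1\subseteq J)$ and $p_2=\Pr(A'_1\subseteq J)$. Since $d\le P+1$, (1) gives $p_1\le\varrho$ and $p_2\le2(1-\alpha)^{P+1}\le2\varrho$. We also have $\lambda p_1+(K-\lambda)p_2=\lambda$.

Among the $K-1$ holder sets common to $\omega_u$ and $\omega_{u+1}$, the number lying in $J$ is a sum of independent indicators. Its mean is
$$\lambda+(u-\lambda)(p_1-p_2)-p_2,$$
which is within $(\varrho+o(1))\tau\sigma$ of $\lambda$. For $J$ to be disturbed, this number must be at most $\lambda-(1-o(1))\tau\sigma$. By Chernoff's bound, that has probability at most $m^{-(1-\varrho)^2+o(1)}$. Independently, one of the two exchanged holder sets must lie in $J$. Therefore
$$\Pr(J\text{ is disturbed})\le3\varrho\,m^{-(1-\varrho)^2+o(1)}.$$

Choose a constant $\zeta>0$ so small that at most $m^{\alpha^2/2}$ sets $J$ have $d\le\zeta n$. Since $1-\varrho\ge\alpha$, these sets contribute at most $m^{-\alpha^2/2+o(1)}$. The remaining sets contribute at most $(1-\alpha)^{\zeta n}m^{o(1)}$. ∎

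Given an offset $\vartheta\in[0,1)$, define the *level* of $I$ as $\ell_I=\lceil z_I-\vartheta\rceil$. Thus $|\ell_I-z_I|\le1$. Call $I$ *cheap* if $\ell_I\le n^{2/3}$. By (7), w.h.p. no set has level below $-\ln^2n$.

**Lemma 5.** *For a suitable deterministic $\vartheta$, the joint law of the indicators*
$$X_{I,\ell}=\mathbf 1\{\ell_I=\ell\}\qquad(I\in\mathcal I,\ -\ln^2n\le\ell\le n^{2/3})$$
*is within negligible total variation distance of the law of independent Poisson variables with the same means.*

*Proof.* We use the process form of the Stein–Chen bound [12, Ch. 10]. Let the indicators $X_a$ have means $p_a$. Suppose that, for each $a$, they are coupled with an array $(X^a_b)_b$ distributed as $(X_b)_b$ given $X_a=1$. Then the distance in question is at most
$$\sum_ap_a\Big(p_a+\sum_{b\ne a}\mathbb E|X_b-X_b^a|\Big).\tag{9}$$

Fix $I$. Let $Z$ count the pairs $(u,J)$ with $u\in\mathcal R$ such that step $u$ disturbs $J$ and changes its level. A step changes a cost by at most $\tau/\sigma$. For a uniformly random offset, Lemma 4 therefore gives
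$$\mathbb EZ\le|\mathcal R|\frac\tau\sigma e^{-c_1n}\le Cne^{-c_1n}.$$
Fix an offset for which this bound holds. By symmetry it holds for every $I$.

For $a=(I,\ell)$, couple $\omega_u$ with $\omega_{u'}$. Here $u$ has the law of $U(I)$, and $u'$ has that law conditioned on $\ell_I=\ell$. Both are independent of the two sequences of holder sets, and $u'\in\mathcal R$ always.

The terms in the parentheses of (9) that concern $I$ itself total at most $\Lambda/m$. Suppose that $u\in\mathcal R$ and that the indicators of some $J\ne I$ differ between the two instances. Starting from an instance in which $J$ is cheap and moving towards the other, the first step that changes its level disturbs it. So at most $2Z$ such indicators differ. If $u\notin\mathcal R$, at most $2m$ differ.

By (8), the sum (9) is at most $\Lambda\big(\Lambda/m+Cne^{-c_1n}+2e^{-cn^{3/4}}\big)$, which is negligible. ∎

#### 2) Short relations

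Identify the clients $Q+2,\dots,N$ with the coordinates of $\mathbb R^n$. Let $\chi_I\in\{0,1\}^n$ record which of them belong to $I$. This vector determines $I$. Let $v_I$ be its orthogonal projection onto $\mathbf 1^\perp$, so that $cn\le\|v_I\|^2\le n/4$.

The *class* of $I$ is $\kappa(I)=1$ if $Q+1\in I$, and $\kappa(I)=0$ otherwise. A nonnegative vector $x$ lies in $\mathcal P$ exactly when it gives the classes $0$ and $1$ masses $1-\beta$ and $\beta$ and satisfies
$$\sum_Ix_Iv_I=0.\tag{10}$$

Given $c_2>0$, say that $I_1,\dots,I_s$ have a *short relation* if $\sum_jx_jv_{I_j}=0$ for some rationals $x_j\in(0,1]$, each with denominator at most $e^{c_2n}$.

**Lemma 6.** *There is $c_2=c_2(\alpha,\delta)>0$ such that the following holds. The probability that independent uniform sets $I_1,\dots,I_s\in\mathcal I$ have a short relation is at most $e^{-cn}$ if $1\le s<n/\ln n$. It is at most $n^{-n/4}$ if $n/\ln n\le s\le n+1$.*

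*Proof.* A relation places some $\chi_{I_j}$ in the span of $\mathbf 1$ and the earlier vectors. A subspace of dimension at most $s$ contains at most $2^s$ binary vectors [13]. So the probability is at most $s2^s/m$, which proves the first claim. Now let $n/\ln n\le s\le n+1$.

*A Fourier bound.* Write $\|\theta\|_{\mathbb T}$ for the distance from a real $\theta$ to the nearest integer. For uniform $I$ and $\theta\in\mathbb R^n$, we claim that
$$\big|\mathbb Ee^{2\pi\mathrm i\langle\theta,\chi_I\rangle}\big|\le C\exp\Big(-\frac cn\sum_{i,i'}\|\theta_i-\theta_{i'}\|_{\mathbb T}^2\Big).\tag{11}$$

Within a class, $\chi_I$ is uniform among the vectors with $k$ ones, where $k\in\{M-1,M\}$. This is a vector of independent Bernoulli$(k/n)$ variables conditioned on an event of probability at least $c/\sqrt n$. Fourier inversion of the condition bounds its characteristic function by
$$C\sqrt n\int_0^1e^{-2cE(t)}\,dt,\qquad E(t)=\sum_i\|\theta_i+t\|_{\mathbb T}^2.$$
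Hölder's inequality gives $\int_0^1e^{-cE(t)}dt\le C/\sqrt n$. The triangle inequality gives $E(t)\ge\frac1{4n}\sum_{i,i'}\|\theta_i-\theta_{i'}\|_{\mathbb T}^2$ for every $t$. Together these prove (11).

Choose a small constant $\gamma>0$ such that $f(\theta)=1-\gamma+\gamma\cos2\pi\theta$ satisfies
$$e^{-c\|\theta\|_{\mathbb T}^2}\le f(\theta)\le e^{-8\gamma\|\theta\|_{\mathbb T}^2},$$
where $c$ is the constant in (11). Let $\xi_1,\dots,\xi_s$ be independent, equal to each of $\pm1$ with probability $\gamma/2$ and to $0$ otherwise. For $x\in\mathbb Z^s$ and a prime $p>n$, put
$$\rho(x)=\Pr\Big(\sum_j\xi_jx_j=0\Big),\qquad\rho_p(x)=\Pr\Big(p\ \Big|\ \sum_j\xi_jx_j\Big)=\frac1p\sum_{t\in\mathbb F_p}\prod_jf(tx_j/p).$$
Then
$$\Pr\Big(\sum_jx_j\chi_{I_j}\text{ is a constant vector modulo }p\Big)\le C^n\rho_p(x)^{n-1}.\tag{12}$$

To see this, write the probability as the average of $\prod_j\mathbb Ee^{2\pi\mathrm ix_j\langle t,\chi_{I_j}\rangle/p}$ over the vectors $t\in\mathbb F_p^n$ with zero sum. By (11) and convexity of the exponential, each product has modulus at most
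$$\frac{C^s}n\sum_{i'}\prod_{i\ne i'}\prod_jf\big(x_j(t_i-t_{i'})/p\big).$$
This bound is unchanged when a constant vector is added to $t$. Since $p\nmid n$, we may average it over all of $\mathbb F_p^n$, which gives (12). Letting $p\to\infty$ also gives
$$\Pr\Big(\sum_jx_jv_{I_j}=0\Big)\le C^n\rho(x)^{n-1}.\tag{13}$$

*Choosing a prime.* Let $\eta>0$ be a sufficiently small constant, and put $c_2=\eta/4$. There are at most $e^{2c_2n(n+1)}$ candidate coefficient vectors. Clearing denominators turns each into a vector $x$ of positive integers not exceeding $e^{c_2n(n+1)}$. By (13), the candidates with $\rho(x)\le e^{-\eta n}$ contribute at most $e^{-\eta n^2/3}$ in total.

Consider a candidate with $\rho=\rho(x)>e^{-\eta n}$, and put $Y=n^4/\rho$. By the prime number theorem, $[Y,2Y]$ contains at least $Y/n$ primes. Every nonzero value of $\sum\xi_jx_j$ has at most $n^2$ prime divisors. So the average of $\rho_p(x)-\rho\ge0$ over these primes is at most $n^3/Y\le\rho$. One of them therefore satisfies
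$$n^4\le p\,\rho_p(x)\le4n^4.\tag{14}$$
Hölder's inequality gives $\rho\le\int_0^1f^s\le C/\sqrt s$. Hence this prime also satisfies
$$G:=\lceil n^{13/3}\rceil<p\le2n^4e^{\eta n}.\tag{15}$$
It remains to count, for each prime in the range (15), the vectors $x\in\mathbb F_p^s$ that satisfy (14).

*A large level set.* Put
$$q_j(t)=\sum_{i\le j}\|tx_i/p\|_{\mathbb T}^2,\qquad T_u=\{t\in\mathbb F_p:q_s(t)\le u\},\qquad W=\lceil\eta n/\gamma\rceil.$$
We claim that (14) forces $|T_W|\ge G$. Suppose otherwise. Since $\sqrt{q_s}$ is subadditive, the $k$-fold sumset of $T_u$ lies in $T_{k^2u}$. By the Cauchy–Davenport theorem, that sumset has at least $\min(p,k(|T_u|-1)+1)$ elements.

Taking $k=\lfloor\sqrt{W/u}\rfloor$ gives $|T_u|\le1+2G\sqrt{u/W}$ for $1\le u\le W$. Consequently
$$p\,\rho_p(x)\le\sum_{u=1}^We^{-8\gamma(u-1)}|T_u|+pe^{-8\gamma W}=O(G/\sqrt n)=o(n^4),$$
contrary to (14).

*Counting.* Let $h(y)=e^y$ for $y\le0$ and $h(y)=1+y$ for $y\ge0$. Define
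$$\Psi_j=\min_{y\in\mathbb R}\Big(\frac1G\sum_{t\in\mathbb F_p}h(y-q_j(t))-y\Big).$$
The minimum exists because $p>G$. At a minimizer, the numbers $\pi_j(t)=h'(y-q_j(t))/G$ form a probability distribution on $\mathbb F_p$. It depends only on $x_1,\dots,x_j$, and $\pi_j(t)\le1/G$ for all $t$.

Taking $y=\ln(G/p)$ gives $\Psi_0\le1+\ln p$. Since $h(y)\ge\max(y,0)$ and $|T_W|\ge G$, we have $\Psi_s\ge-W$. Finally, $h(y-a)\le h(y)-ah'(y)/2$ for $0\le a\le1/4$, so
$$\Psi_{j+1}\le\Psi_j-\frac12\sum_t\pi_j(t)\|tx_{j+1}/p\|_{\mathbb T}^2.$$
Call position $j+1$ *exceptional* if the last sum is at least $1/40$. There are at most $80(W+1+\ln p)\le n/100$ exceptional positions, provided that $\eta$ is small enough.

At any other position,
$$\sum_t\pi_j(t)\cos(2\pi tx_{j+1}/p)\ge1-\frac{2\pi^2}{40}>\frac12.$$
By Parseval's identity and $\sum_t\pi_j(t)^2\le1/G$, at most $4p/G$ values of $x_{j+1}$ have this property. Choose the exceptional positions first and then the coordinates in order. This shows that at most $(8p/G)^{n+1}G^{n/100}$ vectors satisfy (14).

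By (12) and (14), their total contribution is at most
$$(8p/G)^{n+1}G^{n/100}\,C^n(4n^4/p)^{n-1}\le C^nn^{-n/3+n/20}.$$
Sum over the at most $C^n$ primes in (15), and add $e^{-\eta n^2/3}$. The result is less than $n^{-n/4}$. ∎

#### 3) The optimal vertex

**Lemma 7.** *W.h.p. every vertex $x$ of $\mathcal P$ that attains $\varphi$ is supported on cheap sets and has a coordinate with $\operatorname{den}(x_I)>e^{c_2n}$.*

*Proof.* Put $w=\lceil\ln\ln n\rceil$. For a family $B$ of cheap sets, put $H(B)=\sum_{I\in B}\max(\ell_I,0)$. We first show that the following properties hold w.h.p.

- **(i)** For each class and each $y\perp\mathbf 1$, some $I$ of that class has $\ell_I=2w$ and $\langle y,v_I\rangle\ge c\|y\|$.
- **(ii)** Some $y_0\perp\mathbf 1$ with $\|y_0\|\le1$ satisfies $\langle y_0,v_I\rangle\le\ell_I+10w$ for all cheap $I$.
- **(iii)** Every family $B$ of $s\le n+1$ cheap sets satisfies $\|\sum_{I\in B}v_I\|^2\le40s(n+H(B))$.
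- **(iv)** No family $B$ of $s$ cheap sets, with $1\le s\le n+1$ and $H(B)\le w^3\sqrt{sn}$, has a short relation.

By Lemma 5 we may work in the Poisson model. There, each level from $-\ln^2n$ to $n^{2/3}$ independently receives a Poisson number of independent uniform sets. By (7), the expected number of sets of level at most $\ell$ is at most $3ne^\ell$. The expected number of level $2w$ is at least $\frac12n\ln^2n$.

We need two estimates. First, within a class the coordinates of $\chi_I$ are negatively associated [14]. Apply Hoeffding's lemma to the positive and negative parts of a vector $y\perp\mathbf 1$, and combine the bounds by Cauchy–Schwarz. This gives $\mathbb Ee^{\langle y,v_I\rangle}\le e^{\|y\|^2/4}$. So, for independent uniform sets and $t>0$,
$$\Pr\Big(\Big\langle y,\sum_{j=1}^sv_{I_j}\Big\rangle\ge t\Big)\le e^{-t^2/(s\|y\|^2)}.\tag{16}$$

Second, suppose that $s$ independent uniform sets have a given symmetric property with probability $\theta$. There are at most $2^{H+s}$ ways to write $H$ as an ordered sum of $s$ nonnegative integers. The expected number of $s$-element families $B$ with that property and $H(B)=H$ is therefore at most
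$$\frac{(3n)^s}{s!}\,2^{H+s}e^H\theta\le\frac{(6n)^s}{s!}\,e^{2H}\theta.\tag{17}$$

*Property (i).* Fix a unit vector $y\perp\mathbf 1$. Within either class, $\langle y,v_I\rangle$ has mean zero, variance at least $c$ and bounded fourth moment. Hence it exceeds a positive constant with probability bounded below. Each class contains a constant fraction of $\mathcal I$, so level $2w$ contains such a set except with probability $e^{-cn\ln^2n}$.

Take a union bound over a net of the unit sphere whose mesh is a sufficiently small constant times $n^{-1/2}$. The net has $e^{O(n\ln n)}$ points, and $\|v_I\|\le\sqrt n$, so (i) follows.

*Property (ii).* Let $\Sigma$ consist of the sets of level at most $-10w$. W.h.p. $|\Sigma|\le6n/\ln^{10}n$. By (16), w.h.p. every $I\in\Sigma$ satisfies
$$\Big|\Big\langle v_I,\sum_{J\in\Sigma\setminus\{I\}}v_J\Big\rangle\Big|\le\frac12\|v_I\|^2.$$
Thus $V=\sum_{J\in\Sigma}v_J$ satisfies $cn\le\langle V,v_I\rangle\le n$ for $I\in\Sigma$, and so $\|V\|^2\le n|\Sigma|$. Put $y_0=-V\ln^2n/(cn)$. Then $\|y_0\|^2\le C/\ln^6n$, and $\langle y_0,v_I\rangle\le-\ln^2n\le\ell_I$ for $I\in\Sigma$.

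The higher levels are independent of $y_0$. By (16), the expected number of sets in them that violate (ii) is at most $\sum_{j\ge1}3ne^je^{-cj^2\ln^6n}$, which is negligible.

*Property (iii).* Apply (16) on a $\frac12$-net of the unit sphere with at most $5^n$ points. For given $s$ and $H$, the inequality fails with probability $\theta\le5^ne^{-10(n+H)}$. Summing (17) over $s$ and $H$ gives $O(5^ne^{-4n})$.

*Property (iv).* If $s<n/\ln n$, the factor multiplying $\theta$ in (17) is $e^{o(n)}$, and Lemma 6 gives $\theta\le e^{-cn}$. Otherwise that factor is $e^{O(w^3n)}$, and $\theta\le n^{-n/4}$. In both cases the sum over $s$ and $H$ is negligible.

Now assume (i)–(iv) in the original model. The dual of minimizing $\sum x_Iz_I$ over $\mathcal P$ is
$$\begin{aligned}\text{maximize}\quad&(1-\beta)b_0+\beta b_1\\ \text{s.t.}\quad&b_{\kappa(I)}+\langle y,v_I\rangle\le z_I\qquad(I\in\mathcal I),\end{aligned}$$
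where $y\perp\mathbf 1$. The point $y=y_0$, $b_0=b_1=-10w-1$ is feasible. For cheap sets this follows from (ii), and for the others from $z_I>n^{2/3}-1>\sqrt n$. So the optimal value is at least $-10w-1$.

Take an optimal dual solution. By (i), $b_\kappa+c\|y\|\le2w+1$ for both classes. Averaging with weights $1-\beta$ and $\beta$ gives $\|y\|\le Cw$.

Let $B$ be the support of an optimal vertex $x$, and put $s=|B|\le n+1$. Complementary slackness gives
$$z_I\le2w+1+\langle y,v_I\rangle\qquad(I\in B).$$
The right-hand side is $O(w\sqrt n)$, so every set in $B$ is cheap. Sum the inequality over the sets in $B$ of positive level and apply (iii). This gives
$$H(B)\le(2w+2)s+Cw\sqrt{s(n+H(B))}.$$
Hence $H(B)\le Cw^2\sqrt{sn}\le w^3\sqrt{sn}$. By (iv), the relation (10) is not short, so some coordinate of $x$ has denominator greater than $e^{c_2n}$. ∎

#### 4) From the vertex to the value

A large denominator in $x$ could still cancel in the sum $\sum x_IU(I)$. We finish by showing that this is unlikely.

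*Proof of Lemma 3.* Put $L=\lfloor e^{c_3N}\rfloor$, where $c_3>0$ is so small that
$$L^3\le e^{c_2n},\qquad L^8\le e^{c_1n/2},\qquad2L^8\tau/\sigma\le1.$$
Call an instance *$I$-bad* if all of the following hold:

- $\operatorname{den}(\varphi)\le L$;
- $\ell_I\ge-\ln^2n$;
- some minimizer $x$ is supported on cheap sets and has $\operatorname{den}(x_I)>L^3$.

By Lemma 7 and (7), it suffices to show that $\sum_I\Pr(I\text{-bad})$ is negligible.

Fix $I$ and use the instances $\omega_u$. Partition the integers into *windows* of $L^8$ consecutive values. We need only consider windows containing a value of $U(I)$ whose level lies in $[-\ln^2n,n^{2/3}]$. Such a window and its successor lie in $\mathcal R$, and all their values have cost at most $n^{2/3}+2$. In particular they lie below $\lambda-1$, where the binomial probabilities are increasing.

Call a window *clean* if no step $u$ in it disturbs any set. This depends only on the two sequences of holder sets. By Lemma 4, the probability that the random value $u$ falls in one of our windows and that this window is not clean is at most
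$$\frac\Lambda mL^8e^{-c_1n}\le\frac\Lambda me^{-c_1n/2}.\tag{18}$$

Now fix the two sequences and a clean window. Call $u$ *bad* if $\omega_u$ is $I$-bad, and suppose that the window contains a bad value. Throughout the window, the family $\mathcal E$ of cheap sets other than $I$ stays the same, and so do the values $U(J)$ for $J\in\mathcal E$. Define
$$\psi(t)=\min\Big\{tx_I+\sum_{J\in\mathcal E}x_JU(J):\ x\in\mathcal P,\ \operatorname{supp}x\subseteq\mathcal E\cup\{I\}\Big\}.$$
This function is concave, with slopes in $[0,1]$. At a bad value $u$, $\psi(u)$ equals the value $\varphi$ of $\omega_u$. Moreover, the minimizer witnessing badness satisfies $\psi(t)\le\psi(u)+x_I(t-u)$ for all $t$.

Divide the window into $L^7$ blocks of $L$ consecutive integers. Suppose that one block contains three bad values $u_1<u_2<u_3$. The slopes
$$\frac{\psi(u_2)-\psi(u_1)}{u_2-u_1}\qquad\text{and}\qquad\frac{\psi(u_3)-\psi(u_2)}{u_3-u_2}$$
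have denominators at most $L^3$. The coordinate $x_I$ associated with $u_2$ lies between them and has denominator greater than $L^3$. The two slopes are therefore distinct, and they differ by at least $L^{-6}$.

The slope of $\psi$ decreases by at most $1$ in total, so at most $L^6$ blocks contain three bad values. The window thus contains at most $2L^7+L^6\cdot L=3L^7$ bad values. Each has binomial probability at most $L^{-8}$ times that of the succeeding window. Hence the clean windows contribute at most $3\Lambda/(Lm)$ to $\Pr(I\text{-bad})$.

Adding (18) and summing over $I$ gives
$$\sum_{I\in\mathcal I}\Pr(I\text{-bad})\le\Lambda\Big(e^{-c_1n/2}+\frac3L\Big),$$
which is negligible by (8). This proves Lemma 3 and completes the proof of Theorem 2. ∎
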